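# Truthful Interference Pricing With Private Concave Utilities Is Globally Optimal Almost Everywhere

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a multicell downlink with multi-antenna base stations (BSs) and single-antenna users, shared by self-interested operators. The channels are known, and each operator privately holds a concave utility of its users' rates. Interference pricing avoids the NP-hardness of coordinated beamforming by stopping at an interference equilibrium, which is a KKT point. We show that honest reporting removes this shortcut. Suppose the admissible reports include weighted sum-rates and quadratic penalties for missing rate targets. Then, in every network, a mechanism that always returns an interference equilibrium and is truthful, even only in expectation, returns a global optimum for almost every choice of weights. For deterministic mechanisms with two operators, an averaged form of this conclusion survives sufficiently small inverse-polynomial errors in the equilibrium and incentive conditions. At that accuracy, with polynomially bounded gains and utility derivatives, an equilibrium can be found with polynomial time and backhaul. Finding one with a deterministic truthful mechanism is NP-hard. If nonseparable concave utilities are allowed, it also requires exponentially many backhaul bits, already with two BSs.**

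***Index Terms*—Base station coordination, beamforming, interference equilibrium, mechanism design, non-convex.**

## I. Introduction

Base stations that reuse one frequency band must coordinate their beams. The usual criterion, weighted sum-rate maximization (WSRM), is NP-hard [2], [3], so practical algorithms look for a KKT point. Escudero Garzás, Hong, Garcia, and García-Armada [1] give such points an economic meaning. They treat interference as an externality, price it in the manner of Lindahl, and identify the KKT points of the rank-relaxed problem with *interference equilibria*.

Lindahl prices have a well-known weakness: they are computed from the participants' own statements, and the participants can gain by lying [6]. This matters when the cells belong to different operators. Vickrey–Clarke–Groves (VCG) payments [7] make honesty optimal, but they use the global optimum that pricing was meant to avoid. It is therefore natural to ask whether some other payments, together with a suitable choice among the equilibria, can make interference pricing truthful.

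In this paper we show that, when utilities are private and concave, no such alternative exists. A truthful mechanism that is only required to return an interference equilibrium must return a globally optimal one for almost all weights. For two operators and deterministic mechanisms we prove a quantitative version. It shows that truthfulness destroys both advantages of pricing, namely low complexity and low information exchange.

Section II reviews earlier work, and Section III gives the model. Section IV presents the main theorem. Section V treats approximate equilibria, and Section VI derives the backhaul and computational bounds. Section VII concludes. The longer proofs are in the appendices.

## II. Literature Review and Summary of Contributions

Interference pricing was developed for power control in [4], [5] and for multicell beamforming in [1], [8]. These algorithms take the announced prices at face value. Incentives are studied in [9], in models whose pricing equilibrium is unique and efficient. For OFDMA networks, Hong and Garcia [10] observe that a tractable mechanism cannot be both truthful and globally optimal, and they respond by relaxing optimality. We study the relaxation to KKT points.

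Green and Laffont [11] and Holmström [12] *assume* that a truthful mechanism is globally optimal and deduce that its payments are of VCG form. Here global optimality is the conclusion. Roberts [13] shows that deterministic truthful mechanisms with at least three outcomes are affine maximizers when valuations are unrestricted. Our valuations are monotone, are concave, and depend only on an operator's own rates. On restricted domains such characterizations need additional hypotheses and can fail [14], [15], and randomization can add power [17]. Nisan and Ronen [16] show that VCG-type payments generally fail for suboptimal algorithms, whereas we allow any payments. The hardness results of [18]–[20] concern mechanisms that must approximate the optimal welfare. We impose no welfare guarantee.

Our contributions are the following. All of them assume known channels and the domain of reports defined in Section III.

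i) *Global optimality.* For any network and any number of operators, a truthful selection of interference equilibria is globally optimal for almost all weights, with VCG payments. Randomized mechanisms are covered (Theorem 1).

ii) *Stability.* For two operators and deterministic mechanisms, approximate versions of the hypotheses give approximate VCG payoffs and near-optimality on average, with polynomial loss of accuracy (Theorem 2).

iii) *Cost of truthfulness.* In that setting, truthfulness turns a polynomial-time problem into an NP-hard one. With nonseparable utilities, it turns polynomial backhaul into exponential backhaul (Theorem 3).

We borrow the envelope argument of [12], [21], the use of Sard's theorem for generic multipliers [22], and the phase alignment familiar from conic beamforming [23]. The last step of the backhaul bound adapts the disjointness argument of Nisan and Segal [24].

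*Notation:* Vector inequalities are componentwise, $x_+=\max\{x,0\}$, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_S$ is the indicator vector of $S$. "Almost every" (a.e.) refers to Lebesgue measure.

## III. System Model and Problem Formulation

There are $M$ BSs with $K$ antennas each and $n$ single-antenna users. User $i$ is served by BS $m(i)$ with transmit covariance $W_i$. The channel from BS $m$ to user $i$ is $h_{m,i}$, the direct channels $h_i=h_{m(i),i}$ are nonzero, and the noise power is one. Given budgets $\bar p_m>0$, the feasible set is

$$\mathcal W=\Big\{W:\ W_i\succeq0\ \ \forall i,\quad \sum_{i:\,m(i)=m}\mathrm{Tr}\,W_i\le\bar p_m\ \ \forall m\Big\}.$$

Interference is treated as noise, so that

$$S_i=h_i^HW_ih_i,\quad I_i=1+\sum_{j\ne i}h_{m(j),i}^HW_jh_{m(j),i},\quad \gamma_i=\frac{S_i}{I_i},\quad r_i=\ln(1+\gamma_i).$$

Replacing $W_i$ by $W_ih_ih_i^HW_i/S_i\preceq W_i$, or by zero if $S_i=0$, lowers no rate. Hence allowing ranks above one does not change any optimal value below.

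We measure the size of the network by a number $\kappa\ge\max\{n,2\}$ such that $S_i+I_i\le\kappa$ on $\mathcal W$ and $\bar p_{m(i)}\|h_i\|^2\ge1/\kappa$ for all $i$. Then $0\le r_i\le\kappa$. Equal power splitting with matched beams gives a point $W^\circ$ with $r(W^\circ)\ge\kappa^{-4}\mathbf 1$.

The users are partitioned among $A$ *operators*. An operator may be one user, one cell, or several cells. Operator $a$ has a *utility* $U_a$, which is a concave, nondecreasing, continuously differentiable function of its users' rate vector $r_a\ge0$. Its payoff is $U_a(r_a)$ minus its payment. We write $U_a(W)$ for $U_a(r_a(W))$. Two examples are the weighted sum-rate $\sum_i\alpha_ir_i$, with $\alpha\ge0$, and the *shortfall utility*

$$Q_{L,s}(r_a)=-\frac L2\sum_i(s_i-r_i)_+^2,\qquad L\ge0,\ s\ge0. \tag{1}$$

Both sums run over the operator's users. If $s$ is a vector of backlogs, (1) penalizes the squared backlog left after transmission.

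**Domain of reports.** Throughout, the admissible utilities of each operator form a convex cone that contains these two families. The *minimal domain* consists of their finite sums.

For a profile $U=(U_1,\dots,U_A)$, the welfare problem is

$$V(U)=\max_{W\in\mathcal W}\ \sum_aU_a(W).$$

For weighted sum-rates this is WSRM. The *loss* of $W$ is $V(U)-\sum_aU_a(W)$.

## IV. Truthful Interference Pricing Mechanisms

### A. Interference Pricing Equilibrium

At a point $W$, the *weight* of user $i$ is its marginal utility $\alpha_i=\partial U_a/\partial r_i$, and its *interference price* is $T_i=\alpha_i\gamma_i/(S_i+I_i)$. Let primes denote quantities at another point $W'$. The derivative of the welfare at $W$ in the direction $W'-W$ is

$$\begin{aligned}G(W,W')&=\sum_i\Big[\frac{\alpha_i(S_i'-S_i)}{S_i+I_i}-T_i(I_i'-I_i)\Big]\\&=\sum_i\alpha_i\frac{S_i'-\gamma_iI_i'}{S_i+I_i}=\sum_i\alpha_i\frac{I_i'}{I_i}\big(e^{r_i'-r_i}-1\big).\end{aligned}\tag{2}$$

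*Definition 1:* A point $W\in\mathcal W$ is an *$\varepsilon$-equilibrium* if $G(W,W')\le\varepsilon$ for all $W'\in\mathcal W$. It is an *interference equilibrium* if this holds with $\varepsilon=0$.

Interference equilibria are the KKT points of the rank-relaxed problem, as in [1]. Every global optimum is one. The following proposition collects the properties of the channel model that we need.

*Proposition 1:* Let $W$ be an $\varepsilon$-equilibrium, and let $0\le r''\le r(W')$ for some $W'\in\mathcal W$. Put $\gamma_i''=e^{r_i''}-1$ and $d_i=\sqrt{\gamma_i''}-\sqrt{\gamma_i}$. Then

$$\sum_i\alpha_i(r_i''-r_i)_+\le\kappa^2\sum_i\alpha_i(r_i-r_i'')_++\kappa\varepsilon, \tag{3}$$

$$\sum_i\alpha_i(r_i''-r_i)\le(\kappa+1)\sum_i\frac{\alpha_id_i^2}{1+\gamma_i}+\varepsilon', \tag{4}$$

where $\varepsilon'=2\varepsilon+4\sqrt{\kappa\varepsilon\|\alpha\|_1}$.

*Proof:* See Appendix A. ■

### B. Mechanisms and Incentives

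A *mechanism* maps each profile $U$ of reports to a possibly random outcome $W(U)\in\mathcal W$ and to expected payments $t_a(U)\in\mathbb R$. We assume that the distribution of the outcome is measurable in the parameters of the reports (weights, targets and scale factors). The mechanism is *truthful* if, for all $a$, $U$ and $U_a'$,

$$\pi_a(U)\triangleq\mathbb E\,U_a(W(U))-t_a(U)\ \ge\ \mathbb E\,U_a(W(U_a',U_{-a}))-t_a(U_a',U_{-a}). \tag{5}$$

This covers any iterative protocol in which no operator can gain by acting as if it had a different utility, whatever the utilities of the others. Neither budget balance nor voluntary participation is required.

### C. Global Optimality

*Theorem 1:* Consider any network, any number of operators, and a truthful mechanism whose outcome is, with probability one, an interference equilibrium of the reported utilities. Fix any profile $U$. For a.e. $\sigma\in(0,\infty)^A$, the following hold at the profile $U^\sigma=(\sigma_1U_1,\dots,\sigma_AU_A)$.

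1) The outcome is globally optimal with probability one.

2) The expected payments are VCG payments:
$$t_a(U^\sigma)=t_a(0,U^\sigma_{-a})+V(0,U^\sigma_{-a})-\mathbb E\sum_{b\ne a}\sigma_bU_b(W(U^\sigma)).$$

In particular, the mechanism solves WSRM globally for a.e. weight vector.

*Proof:* See Appendix B. ■

Conversely, a global optimum with VCG payments satisfies the hypotheses. Now suppose that a pricing algorithm ends at a suboptimal equilibrium for a set of weights of positive measure. By Theorem 1 it cannot be made truthful, whatever payments it charges and whichever equilibria it selects for the other utilities.

The proof is an induction on the number of operators. By reporting a steep shortfall utility, an operator can secure any feasible rate target, which leaves a problem with one operator fewer. If that problem is solved optimally, the operator can buy any target for the harm it does to the others. Every operator can then secure its VCG payoff, and a scaling argument shows that only optimal outcomes can deliver all these payoffs at once.

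*Remark 1:* Some curvature in the reports is necessary. Take two single-antenna links with unit budgets, direct power gains 1 and cross power gains 2. By (2), link 1 alone at full power is an equilibrium when $\alpha_2\le3\alpha_1$, and symmetrically for link 2. If only weights can be reported, serve link 1 when $\alpha_2\le2\alpha_1$ and link 2 otherwise. Charge the winner $\ln2$ times its threshold weight. This rule is truthful and always returns an equilibrium, but it is suboptimal when $\alpha_1<\alpha_2<2\alpha_1$.

*Remark 2:* It also matters that equilibria are defined in the covariances, as in [1]. In the beamforming vectors the origin is always stationary, and the mechanism that never transmits is truthful.

## V. Dealing With Approximate Equilibria

An algorithm that stops in finite time meets both hypotheses of Theorem 1 only approximately. Call a utility *$B$-regular* if its partial derivatives lie in $[0,B]$ and its gradient is $B$-Lipschitz.

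*Definition 2:* A *$(\Lambda,\varepsilon)$-mechanism* is a deterministic mechanism on the $\Lambda$-regular admissible utilities that always returns an $\varepsilon$-equilibrium and satisfies (5) up to an additive error $\varepsilon$.

*Theorem 2:* There is an absolute constant $c$ with the following property. Let $A=2$, $B\ge1$, $0<\delta<1$, $\Lambda\ge(\kappa B/\delta)^c$ and $\varepsilon\le(\kappa B/\delta)^{-c}$. For every $(\Lambda,\varepsilon)$-mechanism and every profile $U$ of $B$-regular admissible utilities:

1) For $a=1,2$,
$$\big|\,[\pi_a(U)-\pi_a(0,U_{-a})]-[V(U)-V(0,U_{-a})]\,\big|\le\delta. \tag{6}$$

2) The loss at $(\sigma_1U_1,\sigma_2U_2)$, averaged uniformly over $\sigma\in[0,1]^2$, is at most $\delta$.

*Proof:* See Appendix C. ■

## VI. Backhaul and Computational Cost of Truthfulness

Both operators know the channels, and each knows its own utility. They exchange bits, and the transcript determines the outcome. The *backhaul cost* is the worst-case length of the transcript.

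*Theorem 3:* Let $A=2$, $\Lambda\ge1$ and $0<\varepsilon\le1$.

1) Without incentive constraints, an $\varepsilon$-equilibrium of $\Lambda$-regular utilities can be found in $O(\Lambda^2\kappa^5/\varepsilon^2)$ rounds of $O(n\log(\kappa\Lambda/\varepsilon))$ bits each. For rational data in the minimal domain, the running time is polynomial in the input length, $\kappa$, $\Lambda$ and $1/\varepsilon$.

2) Let all utilities be admissible. There is a constant $c'$ such that, for each $N\ge2$, some network with $\kappa=O(N^3)$ forces every $(N^{c'},N^{-c'})$-mechanism to have backhaul cost at least $2^N/N^{O(1)}$. The network has two BSs, each with $N$ antennas and $N$ users.

3) Unless $\mathrm P=\mathrm{NP}$, there are no $(\Lambda,\varepsilon)$-mechanisms for all networks and all $\Lambda,\varepsilon$ whose outcomes are computable in time polynomial in the input length, $\kappa$, $\Lambda$ and $1/\varepsilon$. This holds for the minimal domain, even if the time bound is imposed only on weighted sum-rate reports.

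The lower bounds apply to computing the outcome alone, however the payments are obtained. We prove the three parts in turn.

### A. Pricing Without Incentives

We use the conditional gradient method. In each round the operators announce their weights, which determine the prices. The affine function $G(W,\cdot)$ is maximized over $\mathcal W$ by one extreme-eigenvector computation per user. Weights with $O(\log(\kappa\Lambda/\varepsilon))$ bits suffice either to certify an $\varepsilon$-equilibrium or to find a rational $W'$ with $G(W,W')\ge\varepsilon/2$.

Along the segment from $W$ to $W'$, the first and second derivatives of each rate are bounded by $2\kappa$ and $\kappa^2$. The derivative of the welfare is therefore Lipschitz with constant $C=5\Lambda\kappa^3$. A step of length $\varepsilon/(2C)$ gains at least $\varepsilon^2/(8C)$. The welfare varies by at most $\Lambda\kappa^2$ on $\mathcal W$, which proves part 1.

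### B. Recovering the Optimal Value From a Truthful Mechanism

Let $U_1,U_2$ be $B$-regular, and let $J=\lceil100B\kappa^2\rceil$. At the reports $(jU_1/J,U_2)$, let $u_j$ be the value of $U_1$ at the outcome, and let $\pi^j$ be the payoff of operator 1. Approximate truthfulness gives

$$u_j/J-\varepsilon\le\pi^{j+1}-\pi^j\le u_{j+1}/J+\varepsilon .$$

Sum over $j$, use $|u_J-u_0|\le B\kappa^2$, and apply (6) with $\delta=0.01$. When $\Lambda$ and $1/\varepsilon$ exceed a fixed power of $\kappa B$, we obtain

$$\Big|V(U_1,U_2)-V(0,U_2)-\frac1J\sum_{j=0}^{J-1}u_j\Big|\le0.03. \tag{7}$$

### C. Exponential Backhaul

Each operator owns one BS with budget $2N$. Its $i$th user has channel $e_i$, the $i$th unit vector, from its own BS, and channel $6Ne_i$ from the other BS. Put $g=36N^2$. The SINRs of the two $i$th users have product at most $g^{-2}$, so one of them has rate at most $1/g$. Conversely, for any $S\subseteq\{1,\dots,N\}$, rates of at least $(\mathbf 1_S,\mathbf 1_{S^c})$ are achieved by using disjoint antennas.

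For a family $\mathcal X$ of subsets of $\{1,\dots,N\}$, put $x_i=\min\{r_i,1\}$ and

$$f_{\mathcal X}(r)=\sum_ix_i-\frac12\max_{S\notin\mathcal X}\big(1-\|x-\mathbf 1_S\|_1\big)_+ ,$$

where an empty maximum is zero. On the unit cube $\|x-\mathbf 1_S\|_1$ is affine in $x$. Hence $f_{\mathcal X}$ is concave and nondecreasing, with slopes at most $3/2$. At $\mathbf 1_S$ it equals $|S|$ if $S\in\mathcal X$, and $|S|-1/2$ otherwise.

Give operator 1 a family $\mathcal X$ and operator 2 a family $\mathcal Y$, and let $\mathcal Y'=\{S^c:S\in\mathcal Y\}$. Let $U_1$ and $U_2$ be the averages of $f_{\mathcal X}(r+\xi)$ and $f_{\mathcal Y'}(r+\xi)$ over $\xi\in[0,1/(60N)]^N$. These utilities are $180N^2$-regular. Each exceeds its unsmoothed version by an amount between $0$ and $0.025$.

If $\mathcal X\cap\mathcal Y\ne\emptyset$, then $V(U)\ge N$. Otherwise, take any outcome, and let $S$ index the users of operator 2 whose rates are at most $1/g$. The truncated rate vectors are then at most $\mathbf 1_S+\mathbf 1/g$ and $\mathbf 1_{S^c}+\mathbf 1/g$. Thus

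$$V(U)\le N-\tfrac12+3N/g+0.05\le N-0.35.$$

Operator 2 can compute $V(0,U_2)$ alone. By (7), $J=N^{O(1)}$ runs of the mechanism and $O(\log N)$ further bits decide whether $\mathcal X$ and $\mathcal Y$ intersect. Deciding disjointness on a universe of $2^N$ elements takes at least $2^N$ bits [25]. This proves part 2.

### D. NP-Hardness

Given a 3-SAT formula with $\nu$ variables and $k$ clauses, form the standard graph [26]. It has one edge per variable, whose endpoints are the two literals, and one triangle per clause. Each triangle vertex is joined to the variable vertex of the opposite literal. The independence number $\iota$ equals $\nu+k$ exactly when the formula is satisfiable.

Make each vertex a single-antenna link with unit budget and unit direct gain. The cross power gain is $g=16n^2$ on edges and zero elsewhere. Operator 1 owns the variable links, operator 2 owns the clause links, and both utilities are sum-rates.

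The links with SINR above $1/g$ form an independent set, and no rate exceeds $\ln2$. Hence

$$0\le V(U)-\iota\ln2\le n/g,\qquad 0\le V(0,U_2)-k\ln2\le n/g .$$

Since $\kappa=O(n^3)$ and $B=1$, (7) determines $\iota$ from polynomially many outcomes. This proves part 3. ■

## VII. Conclusion

When operators hold private concave utilities, truthful interference pricing coincides with the VCG mechanism for almost all weights. For deterministic mechanisms with two operators, it is NP-hard at inverse-polynomial accuracy, and it needs exponential backhaul if nonseparable utilities are allowed. We have not proved these lower bounds for randomized mechanisms or for networks made up only of small operators. Weaker notions of incentive compatibility, such as Bayesian implementation, are also outside our results.

## Appendix A: Proof of Proposition 1

By (2) and $e^x-1\ge x$, we have $\sum_i\alpha_i(I_i'/I_i)(r_i''-r_i)\le\varepsilon$. Since $1/\kappa\le I_i'/I_i\le\kappa$, this gives (3).

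For (4), write $W_i=X_iX_i^H$ with $X_i$ square, and similarly for $W'$. Put $x_i=X_i^Hh_i$. Let $z_i$ stack the scalar 1 and the vectors $X_j^Hh_{m(j),i}$, $j\neq i$. Then $S_i=\|x_i\|^2$ and $I_i=\|z_i\|^2$. After multiplying each $X_i'$ on the right by a unitary matrix, we may assume that $x_i^Hx_i'=\sqrt{S_iS_i'}$.

For $\tau\in[0,1]$, the factors $X+\tau(X'-X)$ define a feasible point. By (2), $G(W,\cdot)$ takes there a value $\tau q_1+\tau^2q_2$, where

$$q_2\ge-\sum_i\alpha_i\|z_i'-z_i\|^2\ge-4\kappa\|\alpha\|_1 .$$

Thus $q_1\le\varepsilon/\tau+4\kappa\|\alpha\|_1\tau$ for all $\tau\in(0,1]$, and so $q_1\le\varepsilon'$.

Put $y_i=\sqrt{\gamma_i}$, $\beta_i=\sqrt{I_i'/I_i}$ and $c_i=\mathrm{Re}(z_i^Hz_i')/\sqrt{I_iI_i'}$. Expanding the linear term gives

$$q_1=\sum_i\frac{2\alpha_i}{1+\gamma_i}\,\beta_iy_i\big(\sqrt{\gamma_i'}-c_iy_i\big).$$

The unit vectors $z_i/\sqrt{I_i}$ and $z_i'/\sqrt{I_i'}$ have squared distance $2(1-c_i)$. Comparing their first coordinates gives $2(1-c_i)\ge(\beta_i-1)^2/I_i'$. Hence $\beta_i(1-c_i)\ge(\beta_i-1)^2/(2\kappa)$. Since $\sqrt{\gamma_i'}\ge y_i+d_i$,

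$$\beta_iy_i\big(\sqrt{\gamma_i'}-c_iy_i\big)\ge y_id_i+y_i(\beta_i-1)d_i+\frac{y_i^2(\beta_i-1)^2}{2\kappa}\ge y_id_i-\frac\kappa2d_i^2 .$$

Therefore $\sum_i\alpha_i(2y_id_i-\kappa d_i^2)/(1+\gamma_i)\le\varepsilon'$. Concavity of the logarithm gives $r_i''-r_i\le(2y_id_i+d_i^2)/(1+\gamma_i)$, and (4) follows. ■

## Appendix B: Proof of Theorem 1

We use the envelope consequence of (5) [21]. Suppose that one operator's utility $U_a^\theta$ depends on a scale factor or a target $\theta$, with the other reports fixed. Then its payoff is locally Lipschitz in $\theta$, and its gradient equals $\mathbb E\,\nabla_\theta U_a^\theta(W)$ a.e.

Fix $U$. For a set $F$ of operators, let $r_F$ be the rate vector of their users, and let $k=A-|F|$. Define the open set

$$\mathcal S_F=\{s>0:\ r_F(W)>s\text{ for some }W\in\mathcal W\}.$$

For $s\in\mathcal S_F$ and $\sigma\in[0,\infty)^k$, put

$$\Phi_\sigma=\sum_{a\notin F}\sigma_aU_a,\qquad V_F(s,\sigma)=\max\{\Phi_\sigma(W):\ W\in\mathcal W,\ r_F(W)\ge s\}.$$

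A variable is omitted when its index set is empty.

Let $W^L$ be the outcome when each $a\in F$ reports $Q_{L,s_a}$ and each $a\notin F$ reports $\sigma_aU_a$. Let $\mu^L=L(s-r_F(W^L))_+$ be the weights of the users of $F$. Convergence *locally in mean* will mean $L^1$ convergence on compact sets. We prove the following by downward induction on $|F|$.

**Claim $(F)$.** As $L\to\infty$, the function $E^L=\mathbb E\,|V_F-\Phi_\sigma(W^L)|$ tends to zero locally in mean on $\mathcal S_F\times(0,\infty)^k$.

The claim is trivial when $F$ contains every operator. For $F=\emptyset$ nothing depends on $L$, and the claim is part 1 of the theorem.

*Step 0: Bounded weights.* Choose $W'$ and $\zeta>0$ with $r_F(W')\ge s+2\zeta\mathbf 1$. Let the operators in $F$ report shortfall utilities with arbitrary curvatures and with targets at most $s+\zeta\mathbf 1$. A user of $F$ with positive weight is below its target. By (3) with $r''=r(W')$, the weights $\mu$ of the users of $F$ therefore satisfy

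$$\|\mu\|_1\le\frac{\kappa^3}{\zeta}\sum_{i\text{ outside }F}\alpha_i \tag{8}$$

at every equilibrium. Thus $\mu^L$ is bounded and $r_F(W^L)\ge s-O(1/L)$, locally uniformly in $(s,\sigma)$.

Maximizers are equilibria, so (8) also bounds the gradient in $s$ of $\max_W[\Phi_\sigma+\sum_{a\in F}Q_{L,s_a}]$, uniformly in $L$. By compactness this maximum tends to $V_F$. Hence $V_F$ is locally Lipschitz, and

$$\Phi_\sigma(W^L)\le V_F(s,\sigma)+O(1/L). \tag{9}$$

*Step 1: Claim $(F)$ implies $\mathbb E\mu^L\to-\nabla_sV_F$ locally in mean.* Partition $\mathcal W$ into finitely many smooth manifolds by fixing the rank of each $W_i$ and the set of tight power constraints. Call $s$ *generic* if, for each manifold and each set $J$ of users of $F$, the subvector $s_J$ is a regular value of $r_J$ on that manifold. By the theorems of Sard and Rademacher, for a.e. $(s,\sigma)$ the target $s$ is generic and $V_F$ is differentiable. Fix such a point.

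Take any sequence of equilibria, with $L\to\infty$, along which $\Phi_\sigma\to V_F(s,\sigma)$. Let $(W,\mu)$ be a limit point of these equilibria and their weights. Then $W$ attains $V_F(s,\sigma)$ and is stationary for $\Phi_\sigma+\mu\cdot r_F$ on $\mathcal W$. Moreover, $\mu$ vanishes outside $J=\{i:r_i(W)=s_i\}$.

For any direction $d$, genericity gives a smooth two-sided curve $W(\tau)$ through $W$, within its manifold, with $r_J(W(\tau))=s_J+\tau d_J$. The other rate constraints remain slack for small $|\tau|$. By stationarity, $\Phi_\sigma(W(\tau))$ has derivative $-\mu\cdot d$ at zero. Hence

$$V_F(s+\tau d,\sigma)\ge V_F(s,\sigma)-\tau\mu\cdot d+o(\tau)$$

for both signs of $\tau$, which forces $\mu=-\nabla_sV_F$.

Thus, for large $L$, every equilibrium whose value is close to $V_F$ has weights close to $-\nabla_sV_F$. Every sequence $L\to\infty$ has a subsequence on which $E^L\to0$ a.e. On that subsequence, Markov's inequality and (8) give $\mathbb E\mu^L\to-\nabla_sV_F$ a.e. Dominated convergence completes the step.

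*Step 2: Each operator secures its VCG payoff.* Let $a\notin F$, put $F'=F\cup\{a\}$, and assume Claim $(F')$. Write $\pi^L(\cdot)$ and $t^L(\cdot)$ for the payoff and payment of $a$ as functions of its own utility, with the other reports as in the definition of $W^L$. Let $\sigma^0$ be $\sigma$ with $\sigma_a$ replaced by zero, and put

$$\Delta_a^L(s,\sigma)=[\pi^L(\sigma_aU_a)-\pi^L(0)]-[V_F(s,\sigma)-V_F(s,\sigma^0)].$$

We show that every sequence $L\to\infty$ has a subsequence on which

$$\liminf\Delta_a^L\ge0\quad\text{for a.e. }(s,\sigma_{-a})\text{ and all }\sigma_a. \tag{10}$$

The section $\mathcal S(s)=\{v:(s,v)\in\mathcal S_{F'}\}$ is open. It is nonempty, because mixing with a little of $W^\circ$ makes all rates positive. It is connected, because it is downward closed in the positive orthant.

Write $\psi(v)=V_{F'}((s,v),\sigma_{-a})$. The gradient of $v\mapsto\pi^L(Q_{L,v})$ is minus the expected weight vector of operator $a$, and (8) bounds it locally. By Step 1 for $F'$ and Fubini's theorem, we can pass to a subsequence on which, for a.e. $(s,\sigma_{-a})$, these gradients converge to $\nabla\psi$ locally in mean on $\mathcal S(s)$. Fix such a pair. The functions are locally Lipschitz uniformly in $L$, so

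$$\pi^L(Q_{L,v})-\pi^L(Q_{L,v'})\to\psi(v)-\psi(v')\qquad\forall v,v'\in\mathcal S(s). \tag{11}$$

Reporting $Q_{L,v}$ yields rates of at least $v-O(1/L)$. Also $-t^L(Q_{L,v})\ge\pi^L(Q_{L,v})$, because $Q_{L,v}\le0$. Truthfulness therefore gives

$$\pi^L(\sigma_aU_a)\ge\sigma_aU_a(v)+\pi^L(Q_{L,v})-o(1). \tag{12}$$

Next, for small $\eta>0$, consider the report $P=Q_{\eta^{-3/2},\,2\eta\mathbf 1}$. It satisfies $-2n\sqrt\eta\le P\le0$. By (8), the resulting weights of operator $a$ are at most a constant $C$ independent of $L$ and $\eta$. Its rates are therefore at least $2\eta-C\eta^{3/2}\ge\eta$, and $Q_{L,\eta\mathbf 1}$ vanishes at such rates. Applying truthfulness twice,

$$\pi^L(0)-2n\sqrt\eta\le\pi^L(P)\le-t^L(P)\le\pi^L(Q_{L,\eta\mathbf 1}). \tag{13}$$

Combine (11)–(13) with $\psi(\eta\mathbf 1)\le V_F(s,\sigma^0)$, and let $\eta\to0$. For every $v\in\mathcal S(s)$ we get

$$\liminf\,[\pi^L(\sigma_aU_a)-\pi^L(0)]\ge\sigma_aU_a(v)+\psi(v)-V_F(s,\sigma^0).$$

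It remains to choose $v$. Take a maximizer for $V_F(s',\sigma)$, with $s'>s$ close to $s$. Mix it with a little of $W^\circ$, and let $v$ lie just below the resulting rates of $a$. By continuity, $\sup_v[\sigma_aU_a(v)+\psi(v)]\ge V_F(s,\sigma)$. This proves (10).

*Step 3: Scaling.* Assume Claim $(F\cup\{a\})$ for all $a\notin F$, and take a subsequence on which (10) holds for all of them. Fix $s$ outside a null set, and put

$$g_a^L=\mathbb E\,U_a(W^L)-\partial V_F/\partial\sigma_a .$$

These functions are bounded by a constant $C$ that depends only on $U$ and the network. The envelope formula gives $\Delta_a^L=\int_0^{\sigma_a}g_a^L$. Since $V_F$ is homogeneous of degree one in $\sigma$, Euler's identity gives, for a.e. $\sigma$,

$$V_F-\mathbb E\,\Phi_\sigma(W^L)=-\sum_{a\notin F}\sigma_ag_a^L .$$

Integrate over $[\theta,R]^k$ against $d\omega=\prod_ad\sigma_a/\sigma_a$:

$$\int\big(V_F-\mathbb E\,\Phi_\sigma(W^L)\big)\,d\omega=\sum_{a\notin F}\int\big(\Delta_a^L|_{\sigma_a=\theta}-\Delta_a^L|_{\sigma_a=R}\big)\,d\omega_{-a}.$$

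We have $\Delta_a^L|_{\sigma_a=\theta}\le C\theta$. Hence (9), (10) and Fatou's lemma give, for $0<\theta\le\theta_0<R$,

$$\limsup\int_{[\theta_0,R]^k}E^L\,d\omega\le kC\theta\,\big(\ln(R/\theta)\big)^{k-1}.$$

The right side tends to zero with $\theta$. Dominated convergence in $s$ gives Claim $(F)$ along the subsequence. The original sequence was arbitrary, so the induction is complete.

Finally, take $F=\emptyset$. Optimality implies $g_a=0$ a.e., and so $\Delta_a=0$ a.e. Rearranging this identity gives part 2. The statement on WSRM follows from Fubini's theorem, using polar coordinates for each operator's weight vector. ■

## Appendix C: Proof of Theorem 2

Assume $\varepsilon\le1$. In each profile below, an operator reports either a $B$-regular utility or a *penalty*, meaning a sum of shortfall utilities. Let $\Psi(W)\ge0$ be minus the total value of the reported penalties. Put $D_j=(6\kappa^4)^jB$ and $D=D_3$.

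*Lemma 1:* If $\Psi(W')\le D_j+1$ for some $W'\in\mathcal W$, then every $\varepsilon$-equilibrium $W$ has $\Psi(W)\le D_{j+1}$.

*Proof:* Write $\Psi=-\sum_ip_i(r_i)$, where each $p_i\le0$ is concave and nondecreasing. If $r_i<r_i'$, then $p_i(r_i')-p_i(r_i)\le\alpha_i(r_i'-r_i)$. If $r_i\ge r_i'$, then $p_i(r_i')\le p_i(r_i)$ and $\alpha_i(r_i-r_i')\le-p_i(r_i')$. The users with $B$-regular reports contribute at most $\kappa^2B$ to the sum on the right of (3). Hence

$$\Psi(W)\le(\kappa^2+1)\Psi(W')+\kappa^4B+\kappa\le D_{j+1}.\qquad\blacksquare$$

Call $Q_{L,s}$ *stiff* if $s\ge\eta\mathbf 1$ and $L\ge2D(36\kappa/\eta)^2$ for some $\eta\in(0,1]$. Wherever $\Psi\le D$, each shortfall of such a report is at most $\eta/(36\kappa)$.

*Lemma 2:* Let the operators in $F$ report stiff utilities, and let the others report $B$-regular ones. If $W$ is an $\varepsilon$-equilibrium with $\Psi(W)\le D$, then for all $W'\in\mathcal W$,

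$$\Psi(W)\le\Psi(W')+(\kappa+2)B\sum_{i\text{ outside }F}(r_i-r_i')_++\varepsilon'.$$

*Proof:* We may assume $\Psi(W')\le D$. Apply (4) with $r_i''=\min\{r_i',s_i\}$ for the users of $F$, and with $r_i''=\min\{r_i',r_i\}$ for the others. Put $\ell_i=r_i''-r_i$.

Consider a user of $F$ with $r_i<s_i$. Then $r_i\ge\eta/2$, $|\ell_i|\le1$ and $\alpha_i\le L\eta/(36\kappa)$. Also,

$$\frac{d_i^2}{1+\gamma_i}\le\frac{1+\gamma_i}{\gamma_i}(e^{\ell_i}-1)^2\le\frac{9\ell_i^2}{\eta}.$$

It follows that

$$p_i(r_i')-p_i(r_i)=\alpha_i\ell_i-\frac L2\ell_i^2\le\alpha_i\ell_i-(\kappa+1)\frac{\alpha_id_i^2}{1+\gamma_i}.$$

The outer inequality also holds when $r_i\ge s_i$, since then $\alpha_i=0$. For the users outside $F$, we have $d_i^2\le\gamma_i-\gamma_i''\le(1+\gamma_i)|\ell_i|$. Summing and using (4) proves the lemma. ■

Now fix an operator $a$, and fix the report $Z$ of the other operator. We require $Z$ to be either $B$-regular or a shortfall utility that vanishes at some feasible point. Let $H\ge B$ bound its partial derivatives. Given $\rho\in(0,1)$, define

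$$L_1=\frac{2D}{\rho^2},\qquad H_1=H+\kappa L_1,\qquad\eta=\frac{\rho}{10\kappa^9H_1},\qquad L_2=\frac{5\kappa^8H_1}{\eta},$$

$$L=2D(36\kappa/\eta)^2,\qquad \bar e=\frac{\rho^2}{10L\kappa^3}.$$

Call a target $v$ *attainable* if $\eta\mathbf 1\le v\le r_a(W)$ for some $W\in\mathcal W$, where we also require $Z(W)\ge-D_2$ if $Z$ is a penalty. For such $v$, Lemma 1 shows that every $\varepsilon$-equilibrium of $(Q_{L,v},Z)$ satisfies

$$\Psi\le D\quad\text{and}\quad r_a\ge v-\rho\mathbf 1. \tag{14}$$

We suppress $Z$ in the payoff $\pi$ and payment $t$ of operator $a$, and in $V$.

*Lemma 3:* Suppose that the mechanism has loss at most $e$ at $(Q_{L,v},Z)$ for every attainable $v$, where $e+\varepsilon\le\bar e$. Then there is a number $b$ such that, for every $B$-regular $U_a$,

$$|\pi(U_a)-V(U_a)-b|\le4\kappa B\rho. \tag{15}$$

Moreover, if $W$ is the outcome at $(U_a,Z)$, then some $\hat W\in\mathcal W$ satisfies

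$$r_a(\hat W)\ge r_a(W)-2\rho\mathbf 1,\qquad U_a(W)+Z(\hat W)\ge V(U_a)-6\kappa B\rho. \tag{16}$$

*Proof:* We proceed in four steps.

*Step 1: Payoffs of stiff reports.* Let $v$ be attainable. All targets $v(\tau)=\eta\mathbf 1+\tau(v-\eta\mathbf 1)$, $\tau\in[0,1]$, are then attainable. Put $\Gamma=L\kappa^3$, $J=\lceil4\Gamma/\rho\rceil$ and $\tau_j=j/J$.

Let $W^j$ be the outcome for the report $Q_{L,v(\tau_j)}$, and let $b_j$ be the value of $\pi-V$ there. Put $\phi_j(\tau)=Q_{L,v(\tau)}(W^j)$. Each derivative $\phi_j'$ takes values in $[-\Gamma,0]$ and is $\Gamma$-Lipschitz. Truthfulness between two consecutive reports, together with the loss bound at both, gives

$$\begin{aligned}|b_{j+1}-b_j|&\le[\phi_{j+1}(\tau_{j+1})-\phi_{j+1}(\tau_j)]-[\phi_j(\tau_{j+1})-\phi_j(\tau_j)]+e+\varepsilon\\&\le\frac{\phi_{j+1}'(\tau_{j+1})-\phi_j'(\tau_j)}J+\frac\Gamma{J^2}+\bar e .\end{aligned}$$

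The number $b=b_0$ does not depend on $v$. Summing over $j$,

$$|\pi(Q_{L,v})-V(Q_{L,v})-b|\le2\Gamma/J+J\bar e\le\rho. \tag{17}$$

*Step 2: Moving away from zero rates.* Given any $\varepsilon$-equilibrium $W$ of $(U_a,Z)$, define

$$P_W=Q_{L_1,r_a(W)}+Q_{L_2,2\eta\mathbf 1}.$$

Then $P_W(W)\ge-2\kappa L_2\eta^2=-\rho$. Let $\tilde W$ be any $\varepsilon$-equilibrium of $(P_W,Z)$. Applying Lemma 1 first to $W$ and then to $\tilde W$ gives $\Psi(\tilde W)\le D_2$. In particular, $r_a(\tilde W)\ge r_a(W)-\rho\mathbf 1$.

Suppose that a user of $a$ has rate below $\eta$ at $\tilde W$. Apply (3) with $r''=\kappa^{-4}\mathbf 1\le r(W^\circ)$, noting that $2\eta\le\kappa^{-4}$. The left side is at least $L_2\eta\kappa^{-4}/2=2.5\kappa^4H_1$. Users with rate above $\kappa^{-4}$ have weight at most $H_1$, so the right side is at most $2\kappa^4H_1$. This is a contradiction. Hence $r_a(\tilde W)$ is an attainable target.

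*Step 3: Lower bound.* Let $W^*$ be optimal for $(U_a,Z)$, let $\tilde W$ be optimal for $(P_{W^*},Z)$, and put $v=r_a(\tilde W)$. Then

$$V(Q_{L,v})\ge Z(\tilde W)\ge Z(W^*)-\rho .$$

By (14), reporting $Q_{L,v}$ yields rates of at least $r_a(W^*)-2\rho\mathbf 1$. By (17), the payment for this report satisfies $-t\ge Z(W^*)+b-2\rho$. Truthfulness gives

$$\pi(U_a)\ge V(U_a)+b-2\kappa B\rho-2\rho-\varepsilon\ge V(U_a)+b-4\kappa B\rho. \tag{18}$$

*Step 4: Upper bound.* Now let $W$ and $\tilde W$ be the mechanism's outcomes for the reports $U_a$ and $P_W$, and put $v=r_a(\tilde W)$. Let $\hat W$ be optimal for $(Q_{L,v},Z)$. By (14), $r_a(\hat W)\ge r_a(W)-2\rho\mathbf 1$. Truthfulness for the utilities $P_W$ and $Q_{L,v}$, followed by (17), gives

$$-t(U_a)\le-t(P_W)+\rho+\varepsilon\le\pi(Q_{L,v})+\rho+2\varepsilon\le Z(\hat W)+b+4\rho .$$

Thus $\pi(U_a)\le U_a(W)+Z(\hat W)+b+4\rho$. Together with (18), this proves (16). Since $U_a(W)\le U_a(\hat W)+2\kappa B\rho$, it also completes the proof of (15). ■

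*Proof of part 1:* By symmetry, take $a=1$. Set up Lemma 3 for operator 1 with $Z=U_2$, $H=B$ and $\rho=\delta/(8\kappa B)$, and let $L$ and $\bar e$ be the resulting parameters. Applying (15) to $U_1$ and to $0$ gives (6). It remains to verify the hypothesis of the lemma.

Fix an attainable $v$. Set up Lemma 3 a second time, for operator 2, with $Z=Q_{L,v}$, $H=\kappa L$ and accuracy $\rho_*=\bar e/(8\kappa^2B)$. Call the resulting parameters $L_*$ and $\bar e_*$.

In the profiles $(Q_{L,v},Q_{L_*,v_*})$ with $v_*$ attainable, both reports are stiff. By (14) and Lemma 2, the loss there is at most $\varepsilon'$. The second application of Lemma 3 is therefore valid whenever $\varepsilon+\varepsilon'\le\bar e_*$.

Now consider the outcome at $(Q_{L,v},U_2)$. Combine (16) with Lemma 2 for $F=\{1\}$ and $W'=\hat W$. The loss is at most

$$6\kappa B\rho_*+2\kappa(\kappa+2)B\rho_*+\varepsilon'\le\tfrac78\bar e+\varepsilon'\le\bar e-\varepsilon,$$

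as required.

Only two rounds of polynomial substitution were used. Hence all curvatures, weights and inverse tolerances above are bounded by a fixed power of $\kappa B/\delta$. For a sufficiently large absolute constant $c$, every report used is $\Lambda$-regular and $\varepsilon+\varepsilon'\le\bar e_*$.

*Proof of part 2:* Put $\theta=\delta/(8B\kappa^2)$. After enlarging $c$, we may use part 1 with accuracy $\delta'=\theta\delta/12$ and assume $\varepsilon\le\delta'$.

Fix the scale of the other operator. At $\sigma_a=\tau$, let $u_a(\tau)$ be the value of $U_a$ at the outcome, and let $u_a^*(\tau)=\partial V/\partial\sigma_a$. Both functions take values in one interval of length $B\kappa^2$, and $u_a^*$ is nondecreasing. For a.e. $\tau\ge\theta$, truthfulness, (6) and convexity of $V$ give

$$\theta u_a(\tau)\ge\pi_a(\tau)-\pi_a(\tau-\theta)-\varepsilon\ge\theta u_a^*(\tau-\theta)-3\delta' .$$

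Consequently,

$$\int_0^1(u_a^*-u_a)_+\,d\tau\le2\theta B\kappa^2+3\delta'/\theta=\delta/2 .$$

By Euler's identity, the loss equals $\sum_a\sigma_a(u_a^*-u_a)$ a.e. Its average over $[0,1]^2$ is therefore at most $\delta$. ■

## References

[1] J. J. Escudero Garzás, M. Hong, A. Garcia, and A. García-Armada, "Interference pricing mechanism for downlink multicell coordinated beamforming," *IEEE Trans. Commun.*, vol. 62, no. 6, pp. 1871–1883, 2014.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[3] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[4] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

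[5] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

[6] P. A. Samuelson, "The pure theory of public expenditure," *Rev. Econ. Stat.*, vol. 36, no. 4, 1954.

[7] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, no. 4, 1973.

[8] W. Xu and X. Wang, "Pricing-based distributed downlink beamforming in multi-cell OFDMA networks," arXiv:1206.6682, 2012.

[9] T. Alpcan, H. Boche, and S. Naik, "A unified mechanism design framework for networked systems," arXiv:1009.0377, 2010.

[10] M. Hong and A. Garcia, "Mechanism design for base station association and resource allocation in downlink OFDMA network," arXiv:1204.6105, 2012.

[11] J. Green and J.-J. Laffont, "Characterization of satisfactory mechanisms for the revelation of preferences for public goods," *Econometrica*, vol. 45, no. 2, 1977.

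[12] B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, vol. 47, no. 5, 1979.

[13] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[14] R. Lavi, A. Mu'alem, and N. Nisan, "Towards a characterization of truthful combinatorial auctions," in *Proc. IEEE FOCS*, 2003.

[15] S. Dobzinski and N. Nisan, "Multi-unit auctions: Beyond Roberts," *J. Econ. Theory*, vol. 156, 2015.

[16] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *J. Artif. Intell. Res.*, vol. 29, 2007.

[17] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," in *Proc. IEEE FOCS*, 2009.

[18] C. Papadimitriou, M. Schapira, and Y. Singer, "On the hardness of being truthful," in *Proc. IEEE FOCS*, 2008.

[19] S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg, "Separating the communication complexity of truthful and non-truthful combinatorial auctions," in *Proc. ACM STOC*, 2020.

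[20] F. V. Qiu, "The hardness of dominant strategy mechanism design, revisited," arXiv:2610.06773, 2026.

[21] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, 2002.

[22] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, no. 4, 1979.

[23] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

[24] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, no. 1, 2006.

[25] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[26] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
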